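# Donsker theorems for almost conditionally identically distributed random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battiston and Cappello obtained three central limit theorems for $\xi$-almost conditionally identically distributed sequences, comparing the predictive, empirical and directing measures of a fixed set. They left open the problem of uniformity, even over half-lines. We show that, under a one-sided bound on each predictive update, the three theorems hold jointly and uniformly over every bounded class that is almost surely Donsker for the directing measure. No entropy condition is needed. The bound covers all recursive updates with weights $O(1/n)$, and this order cannot be relaxed. The proof rests on a finite-sample extremal property: among recursive martingale updates with given weights, the Pólya urn is the largest in the convex order. For weights $1/(\theta+n)$, every such martingale posterior is therefore dominated by a Dirichlet process. A Dvoretzky–Kiefer–Wolfowitz inequality with the optimal exponent follows.

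## 1 Introduction

Let $X=(X_n)_{n\ge1}$ take values in a Polish space $(E,\mathcal E)$, let $(\mathcal G_n)$ be the filtration it generates, and write $P_n=\mathbb P(X_{n+1}\in\cdot\mid\mathcal G_n)$. Following Battiston and Cappello [2, 3], $X$ is *$\xi$-almost conditionally identically distributed* ($\xi$-a.c.i.d.) if
$$\mathrm{TV}\big(\mathbb E(P_{n+1}\mid\mathcal G_n),P_n\big)\le\xi_n\quad\text{a.s.},\qquad n\ge0,$$
where $\xi$ is adapted and non-negative. The case $\xi=0$ gives the conditionally identically distributed (c.i.d.) sequences of [6]. If $\sum_n\xi_n<\infty$ a.s., then $P_n$ converges weakly a.s. to a random probability measure $\tilde F$ [3, Theorem 2]. In Bayesian predictive inference, the law of $\tilde F$ given $\mathcal G_n$ serves as a posterior distribution [13, 16].

Let $\hat F_n$ be the empirical measure, and put
$$B_n=\sqrt n\,(P_n-\tilde F),\qquad C_n=\sqrt n\,(\hat F_n-P_n),\qquad W_n=B_n+C_n=\sqrt n\,(\hat F_n-\tilde F).$$
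Theorems 4–6 of [3] are central limit theorems (CLTs) for these three measures evaluated at one set. Theorem 7 there treats $B_n$ on finitely many half-lines. The uniform CLT is left open in [3, Section 5.1], the obstacle being tightness.

Other finite-dimensional predictive CLTs appear in [5, 11, 16], and in [15], which allows weaker drift conditions and other rates. Empirical processes of c.i.d. sequences are studied under the uniform distance in [4, 6, 7]. In particular, [4, Theorem 7] is a uniform CLT for a randomly reinforced urn over a class of pairwise disjoint sets. A Gaussian process limit for one quantile update is proved in [14]. Arbitrary Donsker classes can be handled for the Bayesian bootstrap [24], because it is an explicitly weighted empirical measure. General predictive rules have no such representation.

The purpose of this paper is to obtain the three CLTs for arbitrary Donsker classes. The basic examples are the *recursive* rules
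$$P_n=(1-\alpha_n)P_{n-1}+\alpha_nK_n,\tag{1}$$
where the probability measure $K_n$ may depend on $X_1,\dots,X_n$ in any way.

First, Theorem 1 shows that the choice $K_n=\delta_{X_n}$ maximizes the expectation of every convex functional of $\tilde F$, up to an error controlled by $\xi$. Corollary 1 turns this into simultaneous credible bands valid for every $n$. Second, Theorem 2, the main result, gives joint stable convergence of $(B_n,C_n)$ in $\ell^\infty(\mathcal F)$ whenever $\mathcal F$ is a.s. $\tilde F$-Donsker. For $B_n$ the convergence is almost sure and conditional. Its structural assumption covers (1) with $\alpha_n=O(1/n)$, and also Gaussian updates with unbounded scores. Third, Section 5.1 shows that the hypotheses of [3] alone do not give a uniform CLT, and gives converses to the Donsker condition.

Section 2 contains the assumptions and examples. Section 3 proves the comparison theorem. Section 4 transfers the Donsker property from $\tilde F$ back to time $n$, and Section 5 proves the CLTs. Standard facts and the finite-dimensional limits are in the appendices.

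**Notation.** We take $X$ to be the coordinate process on $\Omega=E^{\mathbb N}$. The symbols $\mathbb P_n$ and $\mathbb E_n$ denote regular conditional probability and expectation given $\mathcal G_n$. Under $\mathbb P_n$, all $\mathcal G_n$-measurable objects are constants.

For a finite signed measure $\sigma$, we write $\sigma(f)=\int f\,d\sigma$, $u\cdot\sigma$ for the measure with density $u$, $\sigma^+$ for the positive part, and $\|\sigma\|$ for the total variation norm. Thus $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$. Also $\|\sigma\|_{\mathcal H}=\sup_{h\in\mathcal H}|\sigma(h)|$, and $P^k$ is the $k$-fold product.

Classes of functions are countable and consist of measurable functions. As usual, this covers any bounded class whose members are pointwise limits of sequences from a countable subclass, since the norms agree. The letter $c$ denotes an absolute constant and $c_M$ a constant depending only on $M$. Both may change from line to line.

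## 2 Recursive $\xi$-a.c.i.d. Random Variables

**Definition 1.** The sequence $X$ is *recursive* with weights $\alpha_n\in[0,1)$ if $\alpha_n$ is $\mathcal G_{n-1}$-measurable and $P_n\ge(1-\alpha_n)P_{n-1}$ a.s. Equivalently, (1) holds for a $\mathcal G_n$-measurable random probability measure $K_n$.

The first assumption is the drift condition of [3, Theorem 4].

**A1.** $\sqrt n\sum_{j\ge n}\xi_j\to0$ a.s.

The second relaxes Definition 1 by allowing a score term and a small remainder.

**A2.** There are $\gamma>2$, $\mathcal G_{n-1}$-measurable variables $L_n\ge0$ with $\sup_nL_n<\infty$ a.s., and $\mathcal G_n\otimes\mathcal E$-measurable functions $s_n$ such that, a.s.,
$$P_{n-1}(s_n)=0,\qquad \mathbb E_{n-1}s_n(x)=0\ \text{ for }P_{n-1}\text{-a.e. }x,\qquad \mathbb E_{n-1}P_{n-1}(|s_n|^\gamma)\le L_n,$$
and
$$\mathbb E_{n-1}\|\Theta_n\|\le\xi_{n-1},\qquad\text{where}\quad \Theta_n=\Big[\Big(1+\frac{s_n-L_n}{n}\Big)\cdot P_{n-1}-P_n\Big]^+ .$$

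We may enlarge $\xi$ to absorb $\Theta_n$, provided A1 is preserved. A recursive sequence with $\sup_nn\alpha_n<\infty$ a.s. satisfies A2 with $s_n=0$, $L_n=n\alpha_n$ and $\Theta_n=0$.

**Example 1 (Kernel Pólya sequence).** In (1), take $P_0=N(0,1)$, $\alpha_n=1/(n+1)$ and $K_n=N(X_n,e^{-2n})$. By [3, Example 3], one may take $\xi_n=1/(4n(n+1))$ for $n\ge1$. Hence A1 and A2 hold.

**Example 2 (Copula updates and urns).** The copula rule of [13, 17] starts from a continuous $P_0$ on $\mathbb R$ and has the form (1). Identifying measures with distribution functions, $K_n$ has density $\mathsf c(P_{n-1}(x),P_{n-1}(X_n))$ with respect to $P_{n-1}$, where $\mathsf c$ is a copula density. The sequence is c.i.d., so A1 and A2 hold if $\alpha_n=O(1/n)$. The urn of [4, Theorem 7], with reinforcements in $[a,b]\subset(0,\infty)$, is also c.i.d. and satisfies A2 with $s_n=0$ and $L_n=b/a$.

**Example 3 (Gaussian updates).** Let $P_n=N(m_n,S_n)$ on $\mathbb R^p$, where $P_0=P_1=P_2$ is non-degenerate and, for $n\ge3$,
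$$m_n=m_{n-1}+\frac{X_n-m_{n-1}}n,\qquad S_n=\Big(1-\frac1n\Big)\Big(S_{n-1}+\frac{(X_n-m_{n-1})(X_n-m_{n-1})^T}n\Big).$$
This is the recursion of [3, Example 1]. The vectors $Z_n=S_{n-1}^{-1/2}(X_n-m_{n-1})$ are i.i.d. standard normal. For $n\ge3$ and $y=S_{n-1}^{-1/2}(x-m_{n-1})$, put
$$s_n(x)=Z_n^Ty+\tfrac12\big\{(Z_n^Ty)^2-|Z_n|^2-|y|^2+p\big\}.$$
This polynomial is centered in each of $Z_n$ and $y$. The proof of [3, Proposition 1] shows that
$$\|P_n-(1+s_n/n)\cdot P_{n-1}\|\le c(p)\,(1+|Z_n|^2)^4/n^2.\tag{2}$$
Thus A1 and A2 hold with $\xi_n=O(n^{-2})$.

## 3 Comparison with Pólya Sequences

In Lemmas 1–4, time starts at a fixed $n$, the filtration $(\mathcal A_j)_{j\ge n}$ is arbitrary, and $\mathbb E_j$ denotes conditional expectation given $\mathcal A_j$.

**Definition 2.** A *recursive martingale* with non-random weights $\alpha_j\in[0,1)$ is a sequence
$$Q_j=(1-\alpha_j)Q_{j-1}+\alpha_jK_j,\qquad j>n,$$
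where $Q_n$ is a non-random probability measure and the $K_j$ are adapted random probability measures with $\mathbb E_{j-1}K_j=Q_{j-1}$. The associated *urn* is the sequence $(Y_j)_{j>n}$ in which $Y_j$ has conditional law $Q^*_{j-1}$ given the past, where
$$Q_n^*=Q_n,\qquad Q^*_j=(1-\alpha_j)Q^*_{j-1}+\alpha_j\delta_{Y_j}.$$

Both martingales have limits, $Q_\infty$ and $Q^*_\infty$ (Appendix A). Iterating the recursion gives
$$Q_j=w_{n,j}Q_n+\sum_{l=n+1}^jw_{l,j}K_l,\qquad w_{n,j}=\prod_{i=n+1}^j(1-\alpha_i),\quad w_{l,j}=\alpha_l\prod_{i=l+1}^j(1-\alpha_i).\tag{3}$$

By a *convex functional* we mean a map $\Phi(\sigma)=\sup_{i\ge1}\{\sigma(h_i)-a_i\}$, with $h_i$ bounded and measurable and $a_i\in\mathbb R$. This class is closed under translations of $\sigma$. It contains every finite non-decreasing convex function of $\|\sigma-\sigma_0\|_{\mathcal H}$, for a bounded class $\mathcal H$.

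The next lemma is a convex comparison in the spirit of Hoeffding [20]. Its proof follows ancestral lines backwards, an idea borrowed from coalescent theory [21].

**Lemma 1.** Let $Q$ be a recursive martingale. Let $H_j$ be adapted random probability measures with $\mathbb E_{j-1}H_j=Q_{j-1}$. For all finite $N\ge n$, constants $\lambda_j\ge0$ and convex functionals $\Phi$,
$$\mathbb E\,\Phi\Big(\sum_{j=n+1}^N\lambda_jH_j\Big)\le\mathbb E\,\Phi\Big(\sum_{j=n+1}^N\lambda_j\delta_{Y_j}\Big).\tag{4}$$
Moreover, $\mathbb E\Phi(Q_N)\le\mathbb E\Phi(Q_N^*)$ for $n\le N\le\infty$.

*Proof.* We prove (4) by induction on $N$, for all filtered spaces at once. The case $N=n$ is trivial, and we may assume $\lambda_N>0$. Put $S=\sum_{j<N}\lambda_jH_j$ and $S^*=\sum_{j<N}\lambda_j\delta_{Y_j}$. Jensen's inequality gives
$$\Phi(S+\lambda_NH_N)\le\int\Phi(S+\lambda_N\delta_y)H_N(dy).$$
Conditioning on $\mathcal A_{N-1}$ replaces $H_N$ by $Q_{N-1}$. Hence, by (3),
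$$\mathbb E\Phi(S+\lambda_NH_N)\le w_{n,N-1}\int\mathbb E\Phi(S+\lambda_N\delta_y)\,Q_n(dy)+\sum_{l=n+1}^{N-1}w_{l,N-1}\,\mathbb E\int\Phi(S+\lambda_N\delta_y)K_l(dy).\tag{5}$$
In the first term, the induction hypothesis for $\Phi(\cdot+\lambda_N\delta_y)$ lets us replace $S$ by $S^*$.

Now fix $l$. Adjoin an independent uniform variable $U$, and add it to the filtration from time $l$ onwards. The conditional means of all $H_j$ and $K_j$ are unchanged. There is an $\mathcal A_l\vee\sigma(U)$-measurable $Y$ whose conditional law, given the original space, is $K_l$. Then
$$H_l'=\frac{\lambda_lH_l+\lambda_N\delta_Y}{\lambda_l+\lambda_N}$$
is adapted and has conditional mean $Q_{l-1}$. Apply the induction hypothesis with $H'_l$ and $\lambda_l+\lambda_N$ in place of $H_l$ and $\lambda_l$:
$$\mathbb E\int\Phi(S+\lambda_N\delta_y)K_l(dy)=\mathbb E\Phi(S+\lambda_N\delta_Y)\le\mathbb E\Phi(S^*+\lambda_N\delta_{Y_l}).$$
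By (3) for the urn, the right side of (5) is therefore at most
$$\mathbb E\int\Phi(S^*+\lambda_N\delta_y)Q^*_{N-1}(dy)=\mathbb E\Phi(S^*+\lambda_N\delta_{Y_N}).$$
This proves (4).

Taking $H_j=K_j$ and $\lambda_j=w_{j,N}$ gives the last claim for finite $N$. For $N=\infty$, Fatou's lemma gives $\mathbb E\Phi(Q_\infty)\le\liminf_N\mathbb E\Phi(Q_N)$, while Jensen's inequality gives $\mathbb E\Phi(Q^*_N)\le\mathbb E\Phi(Q^*_\infty)$. ∎

To use Lemma 1, we must remove the drift and the score term without destroying the recursive form.

**Lemma 2.** Let $(P_j)_{j\ge n}$ be adapted random probability measures, with $P_n$ non-random and $\mathrm{TV}(\mathbb E_{j-1}P_j,P_{j-1})\le\xi_{j-1}$. Suppose that
$$P_j=(1-\alpha_j+u_j)\cdot P_{j-1}+\alpha_jK_j+V_j.\tag{6}$$
Here $\alpha_j\in[0,1)$ is non-random, the probability measure $K_j$, the signed measure $V_j$ and the function $u_j$ are adapted, and $\mathbb E_{j-1}u_j(x)=0$ for $P_{j-1}$-a.e. $x$. Put
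$$\beta^2=\sum_{j>n}\frac{\mathbb E P_{j-1}(u_j^2)}{1-\alpha_j},\qquad\Delta=2\beta+\mathbb E\sum_{j>n}\big(\xi_{j-1}+2\|V_j\|\big).$$
Then there is a recursive martingale $Q$, with weights $\alpha_j$ and $Q_n=P_n$, such that:

(a) $\mathbb E\,\mathrm{TV}(P_j,Q_j)\le\Delta$ for all $j$, including $j=\infty$ if $P_j$ converges weakly a.s.;

(b) given adapted probability measures $H_j$ with $\mathbb E_{j-1}H_j=P_{j-1}$, there are adapted probability measures $H_j'$ with $\mathbb E_{j-1}H_j'=Q_{j-1}$ and $\mathbb E\,\mathrm{TV}(H_j,H'_j)\le\Delta$.

*Proof.* Suppose $Q_{j-1}$ has been constructed. For an $\mathcal A_j$-measurable probability measure $K$, put
$$\bar K=\mathbb E_{j-1}K,\qquad \theta=\mathrm{TV}(\bar K,Q_{j-1}),\qquad\chi=\frac{d(\bar K\wedge Q_{j-1})}{d\bar K}.$$
The density can be chosen jointly measurable because $\mathcal E$ is countably generated. Define
$$K'=\chi\cdot K+\frac{1-K(\chi)}{\theta}\,(Q_{j-1}-\bar K)^+,$$
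with $K'=K$ if $\theta=0$. Then $K'$ is a probability measure. Since $\mathbb E_{j-1}(1-K(\chi))=\theta$,
$$\mathbb E_{j-1}K'=Q_{j-1},\qquad\mathbb E_{j-1}\mathrm{TV}(K,K')\le\theta.\tag{7}$$
Set $Q_j=(1-\alpha_j)Q_{j-1}+\alpha_jK_j'$. This defines a recursive martingale. By (7) with $K=H_j$, part (b) follows from part (a).

To prove (a), we smooth the total variation distance. Fix $0<\eta\le1/2$ and, for $p\in\mathbb R$ and $q\ge0$, let
$$\Psi(p,q)=\max_{0\le t\le1}\{p(t-\eta t^2/2)-qt\}.$$
This function is positively homogeneous and subadditive. It is non-increasing in $q$, and its slopes in $p$ lie in $[0,1]$. For $p\ge0$, it vanishes when $q\ge p$ and is at least $(p-q)^+-\eta p/2$.

For $p>0$, the maximizer is $(1-q/p)/\eta$ clipped to $[0,1]$. Thus $\partial_p\Psi$ is locally Lipschitz in $p$, with derivative at most $1/(\eta p)$. It follows that, for $p>0$ and all real $u$,
$$\Psi(p+pu,q)\le\Psi(p,q)+pu\,\partial_p\Psi(p,q)+pu^2/\eta.\tag{8}$$
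For $|u|\le1/2$ this is Taylor's formula. For $|u|>1/2$ the remainder is at most $p|u|\le2pu^2$.

Let $d(\mu,\mu')=\int\Psi(p,q)$, where $p,q$ are densities of $\mu,\mu'$ with respect to any dominating measure. Put $d_j=d(P_j,Q_j)$, so that $d_n=0$. Subadditivity and (6) give
$$d_j\le d\big((1-\alpha_j+u_j)\cdot P_{j-1},(1-\alpha_j)Q_{j-1}\big)+\alpha_jd(K_j,K_j')+\|V_j\|.$$
By (8) and the centering of $u_j$, the first term has conditional mean at most
$$(1-\alpha_j)d_{j-1}+\frac{\mathbb E_{j-1}P_{j-1}(u_j^2)}{(1-\alpha_j)\eta}.$$
For the second term, $K'_j\ge\chi\cdot K_j$ implies
$$\mathbb E_{j-1}d(K_j,K_j')\le\bar K_j\big(\Psi(1,\chi)\big)=d(\bar K_j,Q_{j-1}).$$
Also $\alpha_j(\bar K_j-P_{j-1})=\mathbb E_{j-1}P_j-P_{j-1}-\mathbb E_{j-1}V_j$. The bound on the slopes of $\Psi$ therefore gives
$$\alpha_jd(\bar K_j,Q_{j-1})\le\alpha_jd_{j-1}+\xi_{j-1}+\mathbb E_{j-1}\|V_j\|.$$
Summing over time and using $\mathrm{TV}\le d+\eta/2$, we obtain
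$$\mathbb E\,\mathrm{TV}(P_j,Q_j)\le\frac\eta2+\frac{\beta^2}\eta+\mathbb E\sum_{i>n}(\xi_{i-1}+2\|V_i\|).$$
The construction of $Q$ does not involve $\eta$. Take $\eta=\beta$ if $0<\beta\le1/2$, and let $\eta\downarrow0$ if $\beta=0$. If $\beta>1/2$, the claim is trivial. The case $j=\infty$ follows from Fatou's lemma and the weak lower semicontinuity of TV. ∎

**Theorem 1.** Let $X$ be $\xi$-a.c.i.d., with $\sum_j\xi_j<\infty$ a.s., and recursive with non-random weights. Put $\Xi_n=\mathbb E_n\sum_{j\ge n}\xi_j$. Given $\mathcal G_n$, let $(Y_j)_{j>n}$ be the urn with the same weights started from $P_n$. Almost surely, for all $k\ge1$ and all convex functionals with $|h_i|\le1$,
$$\mathbb E_n\Phi(\tilde F)\le\mathbb E_n\Phi(Q^*_\infty)+2\Xi_n,$$
$$\mathbb E_n\Phi\Big(\frac1k\sum_{j=n+1}^{n+k}\delta_{X_j}\Big)\le\mathbb E_n\Phi\Big(\frac1k\sum_{j=n+1}^{n+k}\delta_{Y_j}\Big)+2\Xi_n.$$
If $X$ is c.i.d., both inequalities hold without the error term for every convex functional. If $\alpha_j=1/(\theta+j)$ with $\theta>0$, then $Q^*_\infty$ is a Dirichlet process with base measure $(\theta+n)P_n$.

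*Proof.* Work under $\mathbb P_n$. In the c.i.d. case, apply Lemma 1 with $Q_j=P_j$ and $H_j=\delta_{X_j}$. In general, first apply Lemma 2 with $u_j=0$ and $V_j=0$, so that $\Delta=\Xi_n$. Then apply Lemma 1 to $Q$ and $H_j'$, and use $\Phi(\mu)\le\Phi(\mu')+2\mathrm{TV}(\mu,\mu')$. The last assertion is the Blackwell–MacQueen theorem [9]. ∎

The c.i.d. inequalities are equalities when $K_j=\delta_{X_j}$. The following consequence is a simultaneous, finite-sample counterpart of the credible interval in [3, Corollary 2].

**Corollary 1.** In Theorem 1, let $E=\mathbb R$ and $\alpha_j\le1/(j+1)$. Almost surely, for all $n\ge1$ and $x>0$,
$$\mathbb P_n\Big(\sup_t\big|(\tilde F-P_n)((-\infty,t])\big|>x+\frac1{n+1}\Big)\le2e^{1-2nx^2}+8nx\,\Xi_n.$$

*Proof.* By Definition 1 we may take $\alpha_j=1/(j+1)$. Let $U$ be the supremum minus $1/(n+1)$, and let $U^*$ be the same quantity for $Q_\infty^*$.

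The distribution function of $Q^*_\infty$ is distributed as $t\mapsto G(P_n((-\infty,t]))$. Here $G$ is the distribution function of a Dirichlet process whose base measure is $n+1$ times the uniform law on $[0,1]$. The values $G(i/(n+1))$, $1\le i\le n$, are distributed as the order statistics of $n$ uniform variables. By monotonicity, $\sup_t|G(t)-t|$ exceeds their Kolmogorov statistic by at most $1/(n+1)$.

Massart's inequality [23] now gives $\mathbb P_n(U^*>u)\le2e^{-2nu^2}$ for $u\ge0$. Hence
$$\mathbb P_n(U^*>u)\le2e^{-2nx^2-4nx(u-x)}\qquad\text{for all real }u.$$
We finish with Kemperman's argument (see [25, Chapter 25]). For $y=x-1/(4nx)$, integration gives $\mathbb E_n(U^*-y)^+\le2e^{1-2nx^2}/(4nx)$. Since $\mathbb P_n(U>x)\le4nx\,\mathbb E_n(U-y)^+$, Theorem 1 completes the proof. ∎

The factor 2 in the exponent cannot be increased. Indeed, for a Pólya sequence on two points, given $P_n(\{0\})=1/2$, the variable $B_n(\{0\})$ is asymptotically $N(0,1/4)$. The drift term vanishes for the copula rule and is at most $2x$ in Example 1.

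## 4 Rademacher Averages under $P_n$ and $\tilde F$

Theorem 1 reduces questions about the future to independent samples from $P_n$. Our Donsker hypothesis concerns $\tilde F$, which need not dominate $P_n$. We therefore need a comparison in the opposite direction.

For a class $\mathcal H$ of functions bounded by 1 in absolute value, and independent symmetric signs $\varepsilon_i$, put
$$g_k(y_1,\dots,y_k)=\mathbb E\Big\|\sum_{i=1}^k\varepsilon_i\delta_{y_i}\Big\|_{\mathcal H},\qquad R_k(P)=R_k(P,\mathcal H)=P^k(g_k),$$
with $g_0=R_0=0$. The function $g_k$ is symmetric and does not increase when a point is deleted. The sequence $R_k(P)$ is non-decreasing and subadditive in $k$. By coupling,
$$|R_k(P)-R_k(Q)|\le2k\,\mathrm{TV}(P,Q).\tag{9}$$
Finally, $g_k$ is self-bounding, so its variance under $P^k$ is at most $R_k(P)$ [10, Section 3.3].

**Lemma 3.** Let $Q$ be a recursive martingale and let $k\ge1$ satisfy $4k\sum_{j>n}\alpha_j^2\le1$. If $t>0$ and $\mathbb P(R_{2k}(Q_\infty)\le t)\ge9/10$, then $R_k(Q_n)\le20t+8$.

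*Proof.* For $0\le i\le2k$, let $a_j(i)=\mathbb E\,Q_j^i(g_i>10t)$, and put $a=a_n(k)$.

Expand $Q_j^i=((1-\alpha_j)Q_{j-1}+\alpha_jK_j)^i$ as a mixture. The number $I$ of factors $K_j$ is binomial with parameters $i$ and $\alpha_j$. Delete all but one of the corresponding coordinates, which cannot increase $g$. What remains is at most linear in $K_j$, so conditioning replaces $K_j$ by $Q_{j-1}$. Therefore
$$a_j(i)\ge\mathbb E\,a_{j-1}\big(i-(I-1)^+\big),\qquad\mathbb E(I-1)^+\le\mathbb E\binom I2\le2k^2\alpha_j^2.$$
Monotonicity gives $a_n(i)\ge a(i-k)/k$ for $0\le i\le2k$. Induction on $j$ then yields
$$a_j(i)\ge\frac ak\Big(i-k-2k^2\sum_{l=n+1}^j\alpha_l^2\Big),$$
and in particular $a_j(2k)\ge a/2$.

The same expansion shows that $\mathrm{TV}(\mathbb EQ_j^{2k},\mathbb EQ_{j-1}^{2k})\le2k^2\alpha_j^2$. Thus $\mathbb EQ_j^{2k}$ converges in total variation, necessarily to its weak limit $\mathbb EQ_\infty^{2k}$. By Markov's inequality and the hypothesis,
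$$a/2\le\mathbb E\,Q_\infty^{2k}(g_{2k}>10t)\le1/10+1/10.$$
If $R_k(Q_n)>20t+8$, Chebyshev's inequality would give $1-a\le4/R_k(Q_n)<1/2$. This contradicts $a\le2/5$. ∎

The next lemma bounds the urn. It uses the layer decomposition familiar from multiplier inequalities; see [24] and [26, Section 2.9].

**Lemma 4.** Consider the urn with weights $\alpha_j=M/j$, where $M\ge1$ and $n\ge4M^2$. Suppose that, for some $a,r,b\ge0$,
$$R_k(Q_n)\le ak+r\sqrt k+b\qquad\text{for }k\le n/(4M^2).$$
Let either $\lambda_j=w_{j,N}$ with $N<\infty$, or $\lambda_j=1/n$ with $N\le2n$. Then
$$\mathbb E\Big\|\sum_{j=n+1}^N\lambda_j(\delta_{Y_j}-Q_n)\Big\|_{\mathcal H}\le2a+c_M\big(rn^{-1/2}+bn^{-2/3}\big).$$

*Proof.* By (3), the urn can be generated from a random forest. Independently for each $j$, vertex $j$ chooses the parent $l\in(n,j)$ with probability $w_{l,j-1}$, and otherwise starts a new tree. The trees receive i.i.d. labels $Z_i\sim Q_n$, independent of the forest, and $Y_j$ is the label of its tree. The sum in the lemma is then $\sum_ip_i(\delta_{Z_i}-Q_n)$, where $p_i$ is the total $\lambda$-weight of tree $i$. We claim that
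$$\sum_ip_i\le1,\qquad\mathbb E\sum_ip_i^3\le c_Mn^{-2}.\tag{10}$$

The first bound is clear. For $\lambda_j=w_{j,N}$, let $m_e(N)=\mathbb E\sum_ip_i^e$. At step $N$, every weight is multiplied by $1-\alpha_N$. Then $\alpha_N$ is added to tree $i$ with probability equal to its previous weight, or else to a new tree. Expanding the powers gives
$$m_2(N)\le m_2(N-1)+\alpha_N^2,\qquad m_3(N)\le m_3(N-1)+3\alpha_N^2m_2(N-1)+\alpha_N^3.$$
Hence $m_2\le M^2/n$ and $m_3\le4M^4/n^2$. The case $\lambda_j=1/n$ follows, because for $n<j\le N\le2n$,
$$w_{j,N}\ge\frac{(1-M/n)^n}{2n}\ge\frac{4^{-M}}{2n}.$$
This proves (10).

Let $\nu(t)=\#\{i:p_i>t\}$. Writing $p_i=\int_0^\infty\mathbb I(p_i>t)\,dt$ and symmetrizing, we bound the required expectation by $2\int_0^\infty\mathbb ER_{\nu(t)}(Q_n)\,dt$. Subadditivity, with blocks of length $\lfloor n/(4M^2)\rfloor$, gives for every $k$
$$R_k(Q_n)\le ak+c_Mk\big(rn^{-1/2}+bn^{-1}\big)+r\sqrt k+b\,\mathbb I(k\ge1).$$
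By (10), we have $\int\nu(t)\,dt\le1$ and $\int\mathbb P(\nu(t)\ge1)\,dt=\mathbb E\max_ip_i\le c_Mn^{-2/3}$. Also
$$\int_0^\infty\mathbb E\sqrt{\nu(t)}\,dt\le\int_0^{1/n}t^{-1/2}dt+\frac{c_M}n\int_{1/n}^\infty t^{-3/2}dt\le c_Mn^{-1/2}.$$
These estimates prove the lemma. ∎

The coefficient of $a$ in Lemma 4 does not depend on $M$. This allows the scores in A2 to be truncated at an arbitrarily high level. We now return to $X$.

**Proposition 1.** Assume A1 and A2. Let $L\ge1$ and $\epsilon>0$, and put
$$G_n=\Big\{\sup_{j>n}L_j\le L,\ \sum_{j\ge n}\xi_j\le\epsilon/\sqrt n\Big\}.$$
There is a constant $\bar c=\bar c(L,\epsilon,\gamma)$ with the following property. Let $\mathcal H$ be a class of functions bounded by 1, which may depend measurably on $X_1,\dots,X_m$ for some fixed $m$. For $r>0$ and $b\ge1$, let
$$A=\Big\{\sup_jL_j\le L,\ \ R_k(\tilde F,\mathcal H)\le r\sqrt k+b\ \text{ for all }k\Big\}.$$
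Then
$$\mathbb P_n(G_n)\to1\quad\text{and}\quad\limsup_n\mathbb E_n\big[\mathbb I_{G_n}\|B_n\|_{\mathcal H}\big]\le c\epsilon+\bar cr\qquad\text{a.s. on }A,\tag{11}$$
and
$$\limsup_n\mathbb E\big[\mathbb I_A\,(1\wedge\|C_n\|_{\mathcal H})\big]\le c\epsilon+\bar cr.\tag{12}$$

*Proof.* Choose $\kappa\ge1$ with $8L\kappa^{2-\gamma}\le\epsilon^2$, and put $M=L+4\kappa$. Let
$$O_n=\{\mathbb P_n(A\cap G_n)\ge19/20\}\in\mathcal G_n.$$
By A1, $\mathbb I_{A\cap G_n}\to\mathbb I_A$ a.s. Hunt's lemma (Appendix A) gives $\mathbb P_n(A\cap G_n)\to\mathbb I_A$ a.s. In particular, a.s. on $A$, the events $G_n$ and $O_n$ occur for all large $n$.

Fix $n\ge\max(m,4M^2)$ and work under $\mathbb P_n$, on the event $O_n$.

*Step 1: a nearby recursive martingale.* Define the stopping time
$$\tau=\inf\{j\ge n:L_{j+1}>L\ \text{ or }\ \xi_n+\dots+\xi_j>\epsilon/\sqrt n\},$$
so that $G_n=\{\tau=\infty\}$. We write $P_{j\wedge\tau}$ in the form (6), with $\alpha_j=M/j$.

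For $j\le\tau$, let $s_j'$ be $s_j\mathbb I(|s_j|\le\kappa)$ centered under both $\mathbb E_{j-1}$ and $P_{j-1}$. Put $u_j=(s_j-s'_j)/j$. Double centering is an orthogonal projection which fixes $s_j$. Hence $u_j$ is doubly centered, and
$$|s_j'|\le4\kappa,\qquad\mathbb E_{j-1}P_{j-1}(u_j^2)\le L\kappa^{2-\gamma}/j^2.$$
By A2, the measure $P_j+\Theta_j-(1-\alpha_j+u_j)\cdot P_{j-1}$ is positive. Its mass is $\alpha_j+\|\Theta_j\|$. Let $K_j$ be its normalization. Then (6) holds with $V_j=\|\Theta_j\|K_j-\Theta_j$, and $\mathbb E_{j-1}\|V_j\|\le2\xi_{j-1}$. Put $H_j=\delta_{X_j}$.

For $j>\tau$, put $u_j=0$, $V_j=0$ and $K_j=H_j=P_\tau$. The drift at these times is zero. Lemma 2 now supplies $Q_j$ and $H_j'$ with $\Delta\le6\epsilon/\sqrt n$. In particular, $\mathbb E_n[\mathbb I_{G_n}\mathrm{TV}(\tilde F,Q_\infty)]\le\Delta$.

*Step 2: from $\tilde F$ to $P_n$.* With $\mathbb P_n$-probability at least $9/10$, the event $A$ occurs and $\mathrm{TV}(\tilde F,Q_\infty)\le20\Delta$. In that case (9) gives
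$$R_{2k}(Q_\infty)\le80\Delta k+r\sqrt{2k}+b.$$
Since $\sum_{j>n}\alpha_j^2\le M^2/n$, Lemma 3 yields
$$R_k(P_n)\le c\,(\Delta k+r\sqrt k+b)\qquad\text{for }k\le n/(4M^2).$$

*Step 3: from $P_n$ to the future.* By (3) and Lemmas 1 and 4, both
$$\sqrt n\,\mathbb E_n\|Q_N-P_n\|_{\mathcal H}\quad(N<\infty)\qquad\text{and}\qquad\frac1{\sqrt n}\,\mathbb E_n\Big\|\sum_{j=n+1}^N(H_j'-P_n)\Big\|_{\mathcal H}\quad(N\le2n)$$
are at most $c\epsilon+c_M(r+bn^{-1/6})$. Fatou's lemma extends the first bound to $N=\infty$.

For $n\le N\le2n$, define
$$T_{n,N}=\frac{\sqrt NC_N-\sqrt nC_n}{\sqrt n}=\frac1{\sqrt n}\Big\{\sum_{j=n+1}^N(\delta_{X_j}-P_n)-N(P_N-P_n)\Big\}.$$
On $G_n$, replacing $Q_N,Q_\infty,H_j'$ by $P_N,\tilde F,\delta_{X_j}$ costs at most $c\sqrt n\Delta$ in expectation. Thus, for $T=B_n$ or $T=T_{n,N}$,
$$\mathbb E_n\big[\mathbb I_{G_n}\|T\|_{\mathcal H}\big]\le c\epsilon+c_M(r+bn^{-1/6})\qquad\text{on }O_n.\tag{13}$$
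This proves (11).

*Step 4: summing over blocks.* Fix $l\ge\max(m,4M^2)$ and let $A_l=\bigcap_{k\ge l}(G_k\cap O_k)$. For $n>l$,
$$C_n=\sqrt{l/n}\,C_l+\sum_k\sqrt{k/n}\;T_{k,\,2k\wedge n},$$
where $k$ runs over those of $l,2l,4l,\dots$ that are less than $n$. The coefficients in the sum add up to at most 4. By (13),
$$\mathbb E\big[\mathbb I_{A_l}\|C_n\|_{\mathcal H}\big]\le2l/\sqrt n+c\epsilon+c_M(r+bl^{-1/6}).$$
Let $n\to\infty$ and then $l\to\infty$. Since $\mathbb P(A\setminus A_l)\to0$, we obtain (12). ∎

## 5 Uniform CLTs for $\xi$-a.c.i.d. Sequences

Let $\mathcal F=\{f_1,f_2,\dots\}$ be a class of functions with values in $[0,1]$, and put $D_n=n(P_n-P_{n-1})$. The next assumption is a pathwise, Cesàro form of the moment assumptions in [3, Section 5]. Its first part is automatic for recursive sequences with weights $O(1/n)$.

**A3.** For all $f,g\in\mathcal F$ there is a finite random variable $\Gamma(f,g)$ such that, a.s.,
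$$\sum_{j\ge1}j^{-2}\,\mathbb E_{j-1}\big[D_j(f)^4\big]<\infty,\qquad\frac1n\sum_{j=1}^n\mathbb E_{j-1}\big[D_j(f)D_j(g)\big]\to\Gamma(f,g).$$

For $C_n$ and $W_n$ we also need finite limits
$$\frac1n\sum_{j=1}^n\mathbb E_{j-1}\big[(f(X_j)-P_{j-1}(f))\,D_j(g)\big]\to\Lambda(f,g)\quad\text{a.s.},\qquad f,g\in\mathcal F.\tag{14}$$
Example 6 shows that (14) cannot be omitted, even for one set. Put
$$\Sigma(f,g)=\mathrm{Cov}_{\tilde F}(f,g)-\Lambda(f,g)-\Lambda(g,f)+\Gamma(f,g).$$

Write $\mathcal N_\Gamma$ for the random centered Gaussian law on $\mathbb R^{\mathcal F}$ with covariance $\Gamma$. On $\ell^\infty(\mathcal F)$ or its square, let BL be the set of $[0,1]$-valued 1-Lipschitz functions that are measurable with respect to the coordinates.

**Theorem 2.** Let $X$ be $\xi$-a.c.i.d. and satisfy A1–A3. Suppose that $\mathcal F$ is $\tilde F(\omega)$-Donsker for almost every $\omega$.

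(i) Almost surely, $\mathcal N_\Gamma$ is a tight law on $\ell^\infty(\mathcal F)$ and
$$\sup_{\phi\in\mathrm{BL}}\big|\mathbb E_n\phi(B_n)-\mathcal N_\Gamma(\phi)\big|\to0.$$

(ii) If (14) also holds, then $\mathcal N_\Sigma$ is a.s. tight on $\ell^\infty(\mathcal F)$, and $(B_n,C_n)$ converges stably to $\mathcal N_\Gamma\otimes\mathcal N_\Sigma$. That is, for every event $O$ and every $\phi\in\mathrm{BL}$,
$$\mathbb E\big[\mathbb I_O\,\phi(B_n,C_n)\big]\to\mathbb E\big[\mathbb I_O\,(\mathcal N_\Gamma\otimes\mathcal N_\Sigma)(\phi)\big].$$
In particular, $W_n$ converges stably in $\ell^\infty(\mathcal F)$ to $\mathcal N_{\Gamma+\Sigma}$.

*Proof.* Put $\mathcal F(P,\delta)=\{f-g:f,g\in\mathcal F,\ P(|f-g|)\le\delta\}$. A bounded $P$-Donsker class is totally bounded in $L^1(P)$ and satisfies
$$\lim_{\delta\downarrow0}\limsup_kk^{-1/2}R_k\big(P,\mathcal F(P,\delta)\big)=0;\tag{15}$$
see [26, Lemma 2.3.6 and Corollary 2.3.12]. These two properties imply $R_k(P,\mathcal F)=O(\sqrt k)$. For $\mathcal D=\{|f-g|:f,g\in\mathcal F\}$, the contraction principle [22, Theorem 4.12] gives $R_k(P,\mathcal D)\le4R_k(P,\mathcal F)$.

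*Step 1: convergence of the metrics.* Apply (11) with $\mathcal H=\mathcal D$ and $\epsilon=1$. As $L,r,b$ range over the positive integers, the events $A$ cover almost all of $\Omega$. Hence $\mathbb E_n\|P_n-\tilde F\|_{\mathcal D}\to0$ a.s. By bounded convergence,
$$\mathbb E\|P_n-\tilde F\|_{\mathcal D}\to0.\tag{16}$$

*Step 2: a finite approximation chosen at a fixed time.* Let $\epsilon>0$. Choose $L$ with $\mathbb P(\sup_jL_j>L)\le\epsilon/4$, and put $r=\epsilon/\bar c(L,\epsilon,\gamma)$. By (15), total boundedness and (16), we can successively choose $\delta,b,J,m$ so that each of the following has probability at least $1-\epsilon/4$:

- $R_k(\tilde F,\mathcal F(\tilde F,3\delta))\le r\sqrt k+b$ for all $k$;
- $\{f_1,\dots,f_J\}$ is a $\delta$-net of $\mathcal F$ in $L^1(\tilde F)$;
- $\|P_m-\tilde F\|_{\mathcal D}\le\delta$.

Let $\pi f$ be the first member of $\{f_1,\dots,f_J\}$ nearest to $f$ in $L^1(P_m)$. The class $\mathcal H=\{f-\pi f:f\in\mathcal F\}$ depends only on $X_1,\dots,X_m$. On the last two events it is contained in $\mathcal F(\tilde F,3\delta)$. Thus the event $A$ of Proposition 1 has probability at least $1-\epsilon$.

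Write $\mathrm{osc}_\pi(z)=1\wedge\sup_f|z(f)-z(\pi f)|$. Proposition 1 gives
$$\limsup_n\mathbb E_n\mathrm{osc}_\pi(B_n)\le c\epsilon\qquad\text{a.s. on }A.\tag{17}$$
Together with the reverse Fatou lemma, it also gives
$$\limsup_n\mathbb E\big[\mathrm{osc}_\pi(B_n)+\mathrm{osc}_\pi(C_n)\big]\le c\epsilon.\tag{18}$$
Let $\pi_i$ and $A^{(i)}$ correspond to $\epsilon=2^{-i}$. Almost every $\omega$ belongs to all but finitely many $A^{(i)}$.

*Step 3: proof of (i).* Fix such an $\omega$, outside the null sets of (17) and Proposition 2(a) in Appendix B. The conditional finite-dimensional laws of $B_n$ converge to those of $\mathcal N_\Gamma$. Restrict the supremum in (17) to a finite set, let $n\to\infty$, and then increase the set. This gives $\mathcal N_\Gamma(\mathrm{osc}_{\pi_i})\le c2^{-i}$ for large $i$.

Consequently $z\circ\pi_i\to z$ uniformly, for $\mathcal N_\Gamma$-almost every $z$. The law $\mathcal N_\Gamma$ is thus carried by a closed separable subspace of $\ell^\infty(\mathcal F)$, and is tight.

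For $\phi\in\mathrm{BL}$, we have $|\phi(z)-\phi(z\circ\pi_i)|\le\mathrm{osc}_{\pi_i}(z)$. The map $z\mapsto\phi(z\circ\pi_i)$ is a bounded 1-Lipschitz function of finitely many coordinates, and weak convergence is uniform over such functions. The upper limit of the supremum in (i) is therefore at most $c2^{-i}$. Let $i\to\infty$.

*Step 4: proof of (ii).* Proposition 2(b) gives finite-dimensional stable convergence. Stable convergence extends to bounded measurable test functions $\psi(\omega,z)$ that are continuous in $z$ [19, Theorem 3.2]. We may therefore use test functions involving the random map $\pi_i$. Passing to the limit in (18) along finite subsets gives
$$\mathbb E\big[\mathcal N_\Gamma(\mathrm{osc}_{\pi_i})+\mathcal N_\Sigma(\mathrm{osc}_{\pi_i})\big]\le c2^{-i}.\tag{19}$$
These bounds are summable, so $\mathcal N_\Sigma$ is a.s. tight, as in Step 3.

The convergence in (ii) holds for the test function $\mathbb I_O\phi(z\circ\pi_i,z'\circ\pi_i)$. By (18) and (19), removing $\pi_i$ changes either side by at most $c2^{-i}$ in the limit. Let $i\to\infty$. ∎

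**Example 4 (Examples 1–3 continued).** We check A3 and (14) for all bounded measurable functions. Theorem 2 then applies to these rules for every a.s. $\tilde F$-Donsker class.

For the kernel rule, $\mathbb E_{n-1}|K_n(g)-g(X_n)|\to0$ when $g$ is bounded and Lipschitz. Also $\mathrm{TV}(\mathbb E_{n-1}K_n,P_{n-1})\le(n+1)\xi_{n-1}\to0$. For bounded measurable $f$, Lemma 5 in Appendix A therefore gives
$$\limsup_n\mathbb E_{n-1}|K_n(f)-f(X_n)|\le2\tilde F(|f-g|)\quad\text{a.s.}$$
The expectation of the right side can be made arbitrarily small, so the left side is zero a.s. Hence $\Gamma=\Lambda=\mathrm{Cov}_{\tilde F}$ and $\Sigma=0$. Both $B_n$ and $W_n$ converge to an $\tilde F$-Brownian bridge, and $\|C_n\|_{\mathcal F}\to0$ in probability. This corrects the variance of $C_n$ in [3, Example 8], where the cross term is taken to be zero.

For the copula rule, suppose that $n\alpha_n$ converges. The variables $U_n=P_{n-1}(X_n)$ are i.i.d. uniform. With $f^{(n)}=f\circ P_n^{-1}$,
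$$f(X_n)=f^{(n-1)}(U_n),\qquad K_n(f)=\int_0^1f^{(n-1)}(u)\,\mathsf c(u,U_n)\,du.$$
Almost surely, $f^{(n)}\to f\circ\tilde F^{-1}$ in $L^1(0,1)$. For continuous $f$ this follows from convergence of quantiles, and the approximation just used extends it to measurable $f$. The copula integral operator is a contraction on $L^1$ and $L^\infty$, so the required conditional moments converge.

For the Gaussian rule, the increments of $\log\det S_n$ are $p\log(1-1/n)+\log(1+|Z_n|^2/n)$. They are independent, with means and variances $O(n^{-2})$, so their sum converges. Since $P_n$ converges weakly, $(m_n,S_n)$ has a non-degenerate limit a.s. By (2), $D_n(f)$ is a quadratic polynomial in $Z_n$ with a.s. convergent predictable coefficients, plus an error $O((1+|Z_n|^2)^4/n)$. This gives A3 and (14).

### 5.1 Necessity of the assumptions

We first give two converses to the Donsker condition. We do not claim that it is necessary for every individual sequence and class.

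**Corollary 2.** (a) The conclusions of Theorem 2 hold for every sequence satisfying A1–A3 and (14) if and only if $\mathcal F$ is $P$-Donsker for every probability measure $P$.

(b) Let $E$ be countable and let $\mathcal F$ consist of the indicators of finite sets, so that $\|\cdot\|_{\mathcal F}$ is equivalent to the total variation norm. For any one sequence satisfying A1–A3 and (14), the conclusions of Theorem 2 hold if and only if
$$\sum_{x\in E}\tilde F(\{x\})^{1/2}<\infty\quad\text{a.s.}$$

*Proof.* In (a), sufficiency is Theorem 2. For necessity, take an i.i.d. sequence with law $P$. Then $C_n$ is its empirical process.

In (b), the class is $P$-Donsker whenever $\sum_xP(\{x\})^{1/2}<\infty$ [12, Section 7.3], which proves sufficiency. Conversely, the inequality $a^2\le2(a-d)^2+2d^2$, applied to $a=f(X_j)-P_{j-1}(f)$ and $d=D_j(f)$, gives
$$\mathrm{Var}_{\tilde F}(f)\le2(\Gamma+\Sigma)(f,f).$$
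If $\mathcal N_{\Gamma+\Sigma}$ is tight on $\ell^\infty(\mathcal F)$, then $\sum_x|z(\{x\})|$ has finite mean under it, by Fernique's theorem. The standard deviations of the $z(\{x\})$ are therefore summable, and the stated series converges. ∎

The next example shows that boundedness of $L_n$ in A2 cannot be replaced by any rate of growth, even for half-lines.

**Example 5.** Let $0<\ell_n\uparrow\infty$. Choose integers $n_k\ge8^k$ with $n_{k+1}\ge2n_k$ and $\ell_{n_k}\ge2^{k+2}$. Let $t_k$ be the midpoint of $(2^{-k},2^{1-k}]$. Let $\sigma_k$ have density $2^k$ on the left half of this interval and $-2^k$ on the right half.

Start from the uniform law $P_0$ on $[0,1]$. For $n_k<j\le2n_k$, put
$$P_j=P_{j-1}+\zeta_j\sigma_k/n_k,$$
where $\zeta_j=\pm1$ according as $X_j$ is above or below the median of $P_{j-1}$. Stop the updates in this block once the accumulated coefficient of $\sigma_k$ exceeds $2^{-k-2}$ in absolute value. At all other times, put $P_j=P_{j-1}$.

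All densities stay in $[1/2,3/2]$, and the $\zeta_j$ are independent symmetric signs. The sequence is c.i.d., with $\|D_j\|\le2$ and $P_j\ge(1-\ell_j/j)P_{j-1}$. For fixed $t$, the number $\sigma_k([0,t])$ is non-zero for at most one $k$. Thus the hypotheses of [3, Theorems 4–6] hold for every half-line, and A3 and (14) hold with $\Gamma=\Lambda=0$.

By Kolmogorov's inequality, block $k$ is stopped with probability at most $4^{k+2}/n_k\to0$. Hence $B_{n_k}([0,t_k])$ converges in distribution to $N(0,1/4)$. Since all finite-dimensional limits of $B_n$ are zero, the uniform CLT fails.

Condition (14) is not assumed in [3, Theorems 5 and 6]. The last example shows that the statement for $C_n$ needs a condition of this kind.

**Example 6.** On $E=\{0,1\}$, write $p_n=P_n(\{1\})$ and $v_n=p_n(1-p_n)$. Let $p_0=1/2$ and
$$p_n=p_{n-1}+e_nv_{n-1}\frac{X_n-p_{n-1}}{n+1},$$
where $e_n=\pm1$ is non-random. This sequence is c.i.d. and recursive with weights $1/(n+1)$. It satisfies the assumptions of [3, Theorem 5], with $\Gamma=v_\infty^3$ for the set $\{1\}$. Also $\mathbb Ev_\infty=1/4-\mathrm{Var}(p_\infty)>0$. Orthogonality of martingale differences gives
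$$\mathbb E\big[C_n(\{1\})^2\big]=\frac1n\sum_{j=1}^n\mathbb E\Big[v_{j-1}\Big(1-\frac{j\,e_jv_{j-1}}{j+1}\Big)^2\Big].$$
If $e_j$ alternates between sufficiently long blocks, this has the two distinct limit points $\mathbb E[v_\infty(1\pm v_\infty)^2]$. The fourth moments of $C_n(\{1\})$ are bounded, so it does not converge in distribution.

## Appendix A. Auxiliary results

*Hunt's lemma* [8, Theorem 2] states that if $U_n\to U$ a.s. and the $U_n$ are uniformly bounded, then $\mathbb E_nU_n\to U$ a.s. For a general a.s. convergent real sequence, apply it to $1\wedge|U_n-t|$ with $t$ rational. This shows that, for almost every $\omega$, $U_n$ tends to the constant $U(\omega)$ in $\mathbb P_n(\omega)$-probability.

A martingale $(Q_j)$ of random probability measures on a Polish space converges weakly a.s. to a random probability measure $Q_\infty$ [1, Lemma 7.14]. A monotone class argument gives $Q_j(f)=\mathbb E_jQ_\infty(f)$ for bounded measurable $f$. Hence $Q_j(f)\to Q_\infty(f)$ a.s. The same conclusion holds in the presence of summable drift.

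**Lemma 5.** If $X$ is $\xi$-a.c.i.d. and $\sum_j\xi_j<\infty$ a.s., then $P_n(f)\to\tilde F(f)$ a.s. for every bounded measurable $f$.

*Proof.* By the proofs of [3, Theorems 1 and 2], $P_n(f)$ has an a.s. limit $V_f$, and $V_f=\tilde F(f)$ for continuous $f$. Let $0\le h\le1$. Stop $P_j(h)$ at the first $j\ge n$ with $\xi_n+\dots+\xi_j>\epsilon$. This gives
$$\mathbb EV_h\le\mathbb EP_n(h)+\epsilon+\mathbb P\Big(\sum_{j\ge n}\xi_j>\epsilon\Big).$$
Choose $n$ so that the last term is at most $\epsilon$. Given $0\le f\le1$, choose a continuous $0\le g\le1$ within $\epsilon$ of $f$ in $L^1(\mathbb EP_n+\mathbb E\tilde F)$. With $h=|f-g|$,
$$\mathbb E|V_f-\tilde F(f)|\le\mathbb EV_h+\mathbb E\tilde F(h)\le3\epsilon.\qquad∎$$

## Appendix B. Finite-dimensional CLTs

The following argument is standard; compare [3, 5, 11]. It does not use A2.

**Proposition 2.** Assume A1 and A3.

(a) Almost surely, the finite-dimensional laws of $B_n$ under $\mathbb P_n$ converge to those of $\mathcal N_\Gamma$.

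(b) If (14) holds, the finite-dimensional laws of $(B_n,C_n)$ converge stably to those of $\mathcal N_\Gamma\otimes\mathcal N_\Sigma$.

*Proof.* We use the martingale CLT in the following form ([18, Corollary 3.1 and the remarks after it], [19, Chapter 6]). Suppose that the conditional variances in the rows of a martingale difference array have sums converging in probability to $V$. Suppose also that the sums of conditional fourth moments tend to zero in probability. If $V$ is constant, the row sums converge in law to $N(0,V)$. If the rows share one filtration, they converge stably to $N(0,V)$, with $V$ possibly random. Convergent infinite rows are handled by truncation.

The assumptions extend to the linear span of $\mathcal F$. For $f$ in this span, put $\bar D_j=D_j(f)-\mathbb E_{j-1}D_j(f)$. We have $|\mathbb E_{j-1}D_j(f)|\le2\|f\|_\infty\,j\xi_{j-1}$. By A1,
$$\sum_{j=1}^nj\xi_{j-1}\le\sum_{i=0}^{n-1}\sum_{j\ge i}\xi_j=o(\sqrt n)\quad\text{a.s.}$$
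Thus centering does not change the limits in A3 and (14). By Lemma 5 and telescoping, a.s.,
$$B_n(f)=-\sqrt n\sum_{j>n}\frac{\bar D_j}j+o(1),\qquad C_n(f)=\frac1{\sqrt n}\sum_{j=1}^n\big(f(X_j)-P_{j-1}(f)-\bar D_j\big)+o(1).$$

For the first array, summation by parts and A3 give, a.s.,
$$n\sum_{j>n}j^{-2}\mathbb E_{j-1}\bar D_j^2\to\Gamma(f,f),\qquad n^2\sum_{j>n}j^{-4}\mathbb E_{j-1}\bar D_j^4\le16\sum_{j>n}j^{-2}\mathbb E_{j-1}\big[D_j(f)^4\big]\to0.$$
By Hunt's lemma, for almost every $\omega$, these limits and the $o(1)$ estimate also hold in $\mathbb P_n(\omega)$-probability, with constant limits. Apply the martingale CLT to each rational linear combination of members of $\mathcal F$. Tightness of the coordinates and the Cramér–Wold device give (a).

For the second array, the conditional variances have sums converging a.s. to $\Sigma(f,f)$, by Lemma 5, A3 and (14). The fourth-moment condition follows from Kronecker's lemma. Hence $C_n(f)$ converges stably to $N(0,\Sigma(f,f))$. For $O\in\mathcal G_m$, $n\ge m$ and $g$ in the span, part (a) now gives
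$$\mathbb E\big[\mathbb I_Oe^{iC_n(f)+iB_n(g)}\big]=\mathbb E\big[\mathbb I_Oe^{iC_n(f)}\,\mathbb E_ne^{iB_n(g)}\big]\to\mathbb E\big[\mathbb I_Oe^{-\Sigma(f,f)/2-\Gamma(g,g)/2}\big].$$
Approximation extends this to every event $O$, which proves (b). ∎
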